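\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\alh}{\widehat\alpha}
\newcommand{\ah}{\hat a}
\newcommand{\bh}{\hat b}
\newcommand{\Thh}{\widehat\Theta}
\newcommand{\Deh}{\widehat\Delta}
\newcommand{\Xb}{\overline X}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{A Short Proof of the Minimaxity of Ridge-type Shrinkage Estimators
of a Normal Mean Matrix with Estimated Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ridge-type shrinkage estimation of a normal mean matrix is considered, with weights
that minimize Stein's unbiased risk estimate. A short proof is given of the theorem of
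Yuasa and Kubokawa that these estimators are minimax. The estimated weight is written
in terms of two sums, and one bound on its logarithmic derivative replaces the
expansion of the risk into traces. All of the original sufficient conditions are
recovered, and those for the data-dependent ridge are relaxed. The double shrinkage
estimator is then handled by scale invariance alone. The convergence of the estimated
weights to the optimal weights is also obtained, without limiting spectral
distributions.
\end{abstract}

\section{Introduction}

Shrinkage estimation of a normal mean matrix is delicate when the dimension is close
to the sample size, since the matrix inverted by the estimators of Efron and Morris
(1972, 76) is then nearly singular. Tsukuma and Kubokawa (2015) covered all dimensions
by means of the Moore--Penrose inverse. Yuasa and Kubokawa (2019), hereafter YK, used a
ridge inverse, chose its weight by minimizing Stein's unbiased risk estimate (SURE),
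and proved that the resulting estimator is minimax. For the minimaxity of other
SURE-tuned estimators, see Tibshirani and Rosset (2019), Yuasa and Kubokawa (2023) and
Li, Matsuda and Komaki (2024). The aim of this paper is to simplify the proof of YK,
which is the only proof of their theorem that we know. All numbering and comparisons
refer to the arXiv version of YK.

\medskip
Let $X$ be a $p\times n$ matrix, $n\ge2$, with independent normal columns, unknown mean
$\Theta$ and known positive definite column covariance $\Sigma$. The loss is
\[
L(\Theta,\Thh)=\frac1{np}\tr\{(\Thh-\Theta)^\top\Sigma^{-1}(\Thh-\Theta)\}.
\]
It is classical that $X$ is minimax with constant risk one. Replacing $X$ by
$\Sigma^{-1/2}X$, we take $\Sigma=I$ throughout. Let $\Xb=n^{-1}X1_n1_n^\top$,
$W=(X-\Xb)(X-\Xb)^\top$ and $V=(W+\alh I)^{-1}$. For a constant $c>0$, the ridge $\alh$
and an associated constant $c_0$ are
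\[
(\alh,c_0)=(c,0)\qquad\text{or}\qquad(\alh,c_0)=(c\tr W,c).
\]
The single and double shrinkage estimators of YK are
\[
\Thh^S=X-\ah V(X-\Xb),\qquad \Thh^D=\Thh^S-\frac{\bh}{\tr W}(X-\Xb),
\]
with the weights
\begin{equation}\label{weights}
\ah=\frac{(n-p-1)\tr V+\alh(\tr V)^2}{\tr(V^2W)}-(2c_0+1),\qquad
\bh=(n-1)p-2-\ah\tr(VW).
\end{equation}

\medskip
Our main contribution is a short proof of Theorem 3.1 of YK, the minimaxity of $\Thh^S$.
The difficulty is that $\ah$ depends on the data, so that its derivative enters the
risk. YK derive the risk estimate of a general spectral estimator by eigenvalue
calculus, compute the partial derivatives of $\ah$, and bound the resulting products of
traces term by term with the help of an eight-part lemma. We work instead with the
numbers $s_i=\alh/(\ell_i+\alh)$, where the $\ell_i$ are eigenvalues of $W$. Up to an
additive constant, $\ah$ equals $(|n-p-1|+S)S/Q$, where $S=\sum s_i$ and
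$Q=\sum s_i(1-s_i)$. Only one directional derivative is needed, and in that direction
\[
|\dot s_i|\le\tau s_i(1-s_i)
\]
for a suitable $\tau$. Hence both $S$ and $Q$ move at speed at most $\tau Q$, and the
derivative of $\ah$ never has to be expanded. One computation serves for both ridges
and for both orderings of $p$ and $n-1$. Stein's identity is the only outside result
used to bound the risk.

\medskip
Three further theorems of YK also have short proofs. Their Theorem 3.2, on $\Thh^D$,
follows from Euler's identity for homogeneous functions. Their Theorems 4.1 and 4.2, on
convergence of the weights, follow from the second order Stein formula of Bellec and
Zhang (2021) and standard Gaussian bounds.

\medskip
In Section \ref{sec:risk}, we express $\ah$ through $S$ and $Q$. In Section
\ref{sec:min}, we state the minimaxity theorems and check that they contain those of
YK. Section \ref{sec:opt} treats the optimal weights. The theorems are proved in the
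Appendix.

\section{Unbiased Risk Estimation and the Form of the Estimated Weight}\label{sec:risk}

\subsection{Canonical form}

Write $\langle A,B\rangle=\tr(A^\top B)$ and $\|A\|^2=\langle A,A\rangle$, and put
\[
m=\min(p,n-1),\qquad d=|n-p-1|,\qquad k=(n-1)p=m(m+d).
\]
Choose an $n\times(n-1)$ matrix $O$ whose columns are orthonormal and orthogonal to
$1_n$, and let $Y=XO$. The $k$ entries of $Y-\Theta O$ are independent standard normal
variables, $X-\Xb=YO^\top$ and $W=YY^\top$. Both estimators have the form
$\Thh=X-h(Y)O^\top$, for which
\[
np\{L(\Theta,\Thh)-L(\Theta,X)\}=\|h\|^2-2\langle Y-\Theta O,h\rangle .
\]

Call $h$ \emph{regular} if it is continuously differentiable on $\{Y\ne0\}$, and
$\|h\|^2$ and the first partial derivatives of $h$ are bounded by $\|Y\|^{-2}$ times a
polynomial in $\|Y\|$. For $k\ge3$ these bounds have finite expectation, and $h$ is
continuously differentiable on almost every line parallel to a coordinate axis. Thus
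the identity $E\langle Y-\Theta O,h\rangle=E[\dv h]$ of Stein (1981) applies, where
$\dv h=\sum_{i,j}\partial h_{ij}/\partial Y_{ij}$, and
\begin{equation}\label{sure}
np\{E[L(\Theta,\Thh)]-1\}=E[\Deh(h)],\qquad \Deh(h)=\|h\|^2-2\dv h .
\end{equation}

\subsection{Expression of the weight through two sums}

Let $G=VY$, so that $\Thh^S$ corresponds to $h=\ah G$. Let $\ell_1,\dots,\ell_m$ be the
squared singular values of $Y$, which are almost surely positive, and define
\[
s_i=\frac{\alh}{\ell_i+\alh}\in(0,1),\qquad S=\sum_{i=1}^m s_i,\qquad
Q=\sum_{i=1}^m s_i(1-s_i),\qquad K=d+S .
\]

\begin{prp}\label{prp:a}
The map $\ah G$ is regular, $\|G\|^2=Q/\alh$, and
\begin{equation}\label{a}
\ah=\frac{\dv G}{\|G\|^2}=R-(2c_0+1),\qquad\text{where } R=\frac{KS}{Q}.
\end{equation}
\end{prp}

\noindent{\it Proof.}
First, $\|G\|^2=\tr(V^2W)=\sum_i\ell_i/(\ell_i+\alh)^2=Q/\alh$. By the rule for
differentiating an inverse matrix, the derivative of $G$ at $Y$ is the linear map
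\begin{equation}\label{jac}
H\longmapsto VH(I-Y^\top VY)-GH^\top G-2c_0\langle Y,H\rangle VG .
\end{equation}
As maps of $H$, the three terms have traces $(\tr V)\{n-1-\tr(VW)\}$, $-\|G\|^2$ and
$-2c_0\|G\|^2$. Since $\tr(VW)=p-\alh\tr V$,
\begin{equation}\label{div}
\dv G=(n-p-1+\alh\tr V)\tr V-(2c_0+1)\|G\|^2 ,
\end{equation}
which gives the first equality in \eqref{a}. The second holds because the pair
$(\alh\tr V,\ n-p-1+\alh\tr V)$ equals $(S,K)$ if $p\le n-1$ and $(K,S)$ otherwise.

For $\alh=c\tr W$, the map $\ah G$ is smooth off the origin and homogeneous of degree
$-1$, hence regular. For $\alh=c$, the matrix $V$ is bounded, so $G$ and its derivatives
of each order grow at most polynomially. Then $\|\ah G\|^2$ and the first derivatives of
$\ah G=(\dv G)G/\|G\|^2$ are bounded by a polynomial times $\|G\|^{-2}$. Regularity
follows from $\|G\|\ge\|Y\|/(\|Y\|^2+c)$. \hfill$\Box$

\section{Minimaxity under the Estimated Weights}\label{sec:min}

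We begin with single shrinkage.

\begin{thm}\label{thm:min}
The estimator $\Thh^S$ has risk less than one at every $\Theta$, and is therefore
minimax, in each of the following cases:

\smallskip
{\rm(i)} $\alh=c$ and $d\ge10$;

\smallskip
{\rm(ii)} $\alh=c\tr W$ and
\begin{equation}\label{cond}
d+c(k-4)\ge 6+\frac{8}{1+cm}.
\end{equation}
\end{thm}

This contains Theorem 3.1 of YK. Their condition (i) is the same as ours. Their
condition (ii), for either ordering of $p$ and $n-1$, is $P\ge0$, where
\begin{align*}
P&=(md+m^2-12)c^2+\{(m+1)d+m^2-8m-14-4/m\}c+d-14\\
 &=(1+c)\{d+c(k-12)-14\}-4c(m-1)(2m-1)/m .
\end{align*}
So $P\ge0$ implies $d+c(k-12)\ge14$, which implies \eqref{cond}. Their condition (iii)
is $P\ge0$ at $c=1/m$. For this value of $c$, \eqref{cond} reads $2d+m\ge10+4/m$. It
holds for every $d$ once $m\ge11$, whereas YK require $m\ge22$.

\medskip
We turn to double shrinkage, which needs no further inequality.

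\begin{thm}\label{thm:dmin}
If $\alh=c\tr W$ and $k\ge3$, then
\[
E[L(\Theta,\Thh^D)]=E[L(\Theta,\Thh^S)]-\frac1{np}E\Big[\frac{\bh^2}{\tr W}\Big].
\]
In particular, $\Thh^D$ is minimax under \eqref{cond}.
\end{thm}

The conditions in Theorem 3.2 of YK are $P\ge4c(1+c)(1-1/m)$ and its special case
$c=1/m$, so that theorem is contained in ours. Improvement by an added scalar shrinkage
term is an idea of Efron and Morris (1976), made into a general method by Tsukuma and
Kubokawa (2007).

\section{Convergence to the Optimal Weights in the Bayesian Model}\label{sec:opt}

In the Bayesian model of YK, the marginal distribution of $Y$ is that of $\Psi^{1/2}Z$,
where $\Psi$ is positive definite and $Z$ has independent standard normal entries. The
optimal weights minimize $\tr[\{aV+bI/\tr W-\Psi^{-1}\}^2W]$, first over $a$ with $b=0$,
and then over $b$ with $a=\ah$. They are
\[
a^*=\frac{\tr(\Psi^{-1}VW)}{\tr(V^2W)},\qquad b^*=\tr(\Psi^{-1}W)-\ah\tr(VW).
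\]
Let $n\to\infty$, with $p$, $\Psi$ and $c$ depending on $n$, and assume the following.

\smallskip
(B1) The ratio $p/n$ stays between two positive constants.

\smallskip
(B2) The eigenvalues of $\Psi$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

\smallskip
(B3) $\alh/n\to\alpha$ almost surely, for a constant $\alpha>0$.

\begin{thm}\label{thm:opt}
Under {\rm(B1)--(B3)}, both $(\ah-a^*)/n$ and $(\bh-b^*)/\tr W$ tend to zero almost
surely.
\end{thm}

These are the conclusions of Theorems 4.1 and 4.2 of YK. Those theorems assume in
addition that $n/p$ has a limit different from one and that the spectral distribution
of $\Psi$ converges.

\section{Concluding Remarks}

The cost of estimating the weight is one directional derivative of $KS/Q$, and we have
bounded it by bounding the logarithmic derivative of each factor. Two ingredients are
shared with YK and are proved again here: the risk identity \eqref{risk}, which they
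have in eigenvalue coordinates, and parts (1) and (2) of Lemma \ref{lem}, which
correspond to parts (2) and (3) of their Lemma A.1. The simplification comes from
\eqref{a}, \eqref{flow} and part (3) of Lemma \ref{lem}. We do not claim that the
constants in Theorem \ref{thm:min} are sharp.

\appendix
\section{Appendix}

\subsection{Three inequalities}

Put $\tau=S/(1+c_0m)$. Let $\bar s=0$ if $\alh=c$, and
$\bar s=\sum_i\ell_is_i/\sum_i\ell_i$ if $\alh=c\tr W$.

\begin{lem}\label{lem}
{\rm(1)} $(1+c_0m)K\ge d+c_0k$.\quad {\rm(2)} $Q\le\tau$.\quad
{\rm(3)} $|s_i-\bar s|\le\tau$ for every $i$.
\end{lem}

\noindent{\it Proof.}
For $\alh=c$ these say that $K\ge d$, $Q\le S$ and $s_i\le S$, which are clear. Let
$\alh=c\tr W$. Then $\sum_i1/s_i=m+1/c$, so $S\ge cm^2/(1+cm)$ by the Cauchy--Schwarz
inequality. This gives (1), and it gives (2) because $Q=S-\sum_is_i^2\le S(1-S/m)$.

For (3), let $u=\min_is_i$ and $w=\max_is_i-u$. The inequality $c\ell_i\le\alh$ says
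that $c(1-s_i)\le s_i$, so $cw\le c(1-u)\le u$. Hence $S\ge w+mu\ge(1+cm)w$. As $\bar s$
is a weighted mean of the $s_i$, we get $|s_i-\bar s|\le w\le\tau$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:min}}

Since $d<k$, either hypothesis forces $k\ge5$. By \eqref{sure} and Proposition
\ref{prp:a}, it suffices to show that $\Deh(\ah G)<0$ almost surely.

Fix $Y$, and let a dot denote the derivative at $t=0$ along the straight line
$Y+t\alh G/2$. The product rule and $\dv G=\ah\|G\|^2$ give
\begin{equation}\label{risk}
\Deh(\ah G)=-\ah^2\|G\|^2-2\langle G,\nabla\ah\rangle=-(\ah^2Q+4\dot R)/\alh .
\end{equation}
The matrix $Y+t\alh G/2=(I+t\alh V/2)Y$ has squared singular values
$\ell_i(1+ts_i/2)^2$. Thus the logarithmic derivatives of $\ell_i$ and $\alh$ are $s_i$
and $\bar s$, and
\begin{equation}\label{flow}
\dot s_i=s_i(1-s_i)(\bar s-s_i).
\end{equation}
By Lemma \ref{lem}(3), $\sum_i|\dot s_i|\le\tau Q$. Therefore
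$\dot K=\dot S=\sum_i\dot s_i$ and $\dot Q=\sum_i(1-2s_i)\dot s_i$ are at most $\tau Q$
in absolute value, and
\[
|\dot R|=R\,\Big|\frac{\dot K}{K}+\frac{\dot S}{S}-\frac{\dot Q}{Q}\Big|
\le R\tau\Big(\frac QK+\frac QS+1\Big).
\]
On the other hand, squaring \eqref{a}, dropping the term $(2c_0+1)^2$ and using Lemma
\ref{lem}(2), we get
\[
\ah^2Q>R\{KS-(4c_0+2)Q\}\ge R\tau\{(1+c_0m)K-4c_0-2\}.
\]
Hence $\ah^2Q+4\dot R>R\tau B$, where
\[
B=(1+c_0m)K-4c_0-6-4Q/K-4Q/S .
\]
In case (i), $Q\le S$ and $K\ge10$, so $B\ge d+S-10-4S/10\ge0$. In case (ii), Lemma
\ref{lem}(2) gives $Q/K\le Q/S\le1/(1+cm)$, and then Lemma \ref{lem}(1) gives
$B\ge d+c(k-4)-6-8/(1+cm)\ge0$. In both cases \eqref{risk} is negative. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:dmin}}

The estimator $\Thh^D$ corresponds to $h=\ah G+F$ with $F=\bh Y/\|Y\|^2$. For
$\alh=c\tr W$, the weight $\bh$ in \eqref{weights} is smooth off the origin and is
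unchanged when $Y$ is rescaled. So $F$ is regular, $\langle Y,\nabla\bh\rangle=0$, and
$\dv F=(k-2)\bh/\|Y\|^2$. Since $\ah\langle G,Y\rangle=\ah\tr(VW)=k-2-\bh$,
\[
\Deh(\ah G+F)-\Deh(\ah G)
=\frac{\bh^2+2\bh(k-2-\bh)-2(k-2)\bh}{\|Y\|^2}=-\frac{\bh^2}{\tr W}.
\]
Now apply \eqref{sure}. \hfill$\Box$

\medskip
The corresponding formula of YK has an extra term, because their expression for
$\partial\tr(VW)/\partial\ell_i$ omits the dependence on $\ell_i$, through $\alh$, of
the summands $\ell_j/(\ell_j+\alh)$ with $j\ne i$. As shown above, their theorem remains
true.

\subsection{Proof of Theorem \ref{thm:opt}}

We use two known facts about the $p\times(n-1)$ standard normal matrix $Z$. If $f$ is a
Lipschitz map of the space of $p\times(n-1)$ matrices into itself, with Jacobian $J_f$,
then by Theorem 2.1 of Bellec and Zhang (2021),
\begin{equation}\label{BZ}
E[\{\langle Z,f(Z)\rangle-\dv f(Z)\}^2]=E[\|f(Z)\|^2+\tr\{J_f(Z)^2\}].
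\end{equation}
By Theorem II.13 of Davidson and Szarek (2001), the operator norm satisfies
$\Pr(\|Z\|_\op>\sqrt p+\sqrt{n-1}+t)\le e^{-t^2/2}$ for $t>0$.

Taking $t=\sqrt n$ and using the Borel--Cantelli lemma, we get
$\|W\|_\op\le c_2\|Z\|_\op^2=O(n)$ almost surely. Also $\|Z\|^2/k\to1$ almost surely,
since the variances $2/k$ are summable in $n$. The assertion on $\bh$ follows from
$\bh-b^*=k-2-\|Z\|^2$ and $\tr W\ge c_1\|Z\|^2$. Moreover, almost surely
$c_0\le\alh/\tr W\to0$, and $\|G\|^2\ge\tr W/(\|W\|_\op+\alh)^2$ is bounded away from
zero.

For a constant $x>0$, let $V_x=(W+xI)^{-1}$ and
\[
e(x)=\tr(\Psi^{-1}V_xW)-(n-p-1)\tr V_x-x(\tr V_x)^2+\tr(V_x^2W).
\]
Then $a^*-\ah=e(\alh)/\|G\|^2+2c_0$, so it remains to prove that $e(\alh)/n\to0$.
Termwise differentiation gives $|e'(x)|\le p/(c_1x)+p(d+3p+2)/x^2$, which is bounded
uniformly in $n$ and $x\ge n\alpha/2$. By (B3), it is enough to prove that
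$e(n\alpha)/n\to0$.

Let $f(Z)=\Psi^{-1/2}V_xY$ with $Y=\Psi^{1/2}Z$. Its Jacobian is conjugate, through
multiplication by $\Psi^{1/2}$, to the map \eqref{jac} with $\alh=x$ and $c_0=0$. That
map has norm at most $\|V_x\|_\op+\|V_xY\|_\op^2\le2/x$. So $f$ is Lipschitz,
$\tr(J_f^2)\le4k/x^2$, and $e(x)=\langle Z,f\rangle-\dv f$ by \eqref{div}. Now
\eqref{BZ} gives
\[
E[e(x)^2]\le\frac{p}{c_1x}+\frac{4k}{x^2},
\]
which is bounded in $n$ for $x=n\alpha$. Thus $\sum_ne(n\alpha)^2/n^2$ has finite
expectation, and $e(n\alpha)/n\to0$ almost surely. \hfill$\Box$

\end{document}
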